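# Pseudo-likelihood Posteriors for Large Species Trees with Bounded Branch Lengths: a Finite-Sample Bernstein–von Mises Theorem and the Worst-Case Contraction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rooted-triple pseudo-likelihood makes Bayesian inference under the multispecies coalescent feasible for many taxa. Its existing Bernstein–von Mises theory, however, fixes the number of taxa $N$, assumes a known topology, and gives no rate. We remove these three restrictions for $M$ error-free gene trees, a regular prior, and species trees of any shape whose internal branch lengths lie in a fixed compact subinterval of $(0,\infty)$. First, the joint posterior of topology and branch lengths is within expected total variation $O(N\log N/\sqrt M)$ of a normal law on the true topology. With the observed information in the covariance, $M/N^2\to\infty$ suffices. Second, for exponential branch length priors, we prove a worst-case lower bound of order $\min\{1,N/\sqrt M\}$ for the first approximation. For these priors, the same expression is the exact worst-case contraction rate in the maximum norm. Finally, the smallest limiting coverage of a branch length credible interval has exact order $N^{-3/2}$.

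**Keywords:** phylogenomics · pseudo-likelihood · multispecies coalescent · Bernstein–von Mises theorem · sample complexity.

## 1 Introduction

The multispecies coalescent (MSC) describes how incomplete lineage sorting makes gene trees disagree with their species tree. Its likelihood is expensive to evaluate, which led Liu *et al.* [6] to replace it by a product over rooted triples. Sapoval *et al.* [10] used this pseudo-likelihood in a Bayesian sampler. They stated a topology error bound of order $N^3/M$ and, building on [5], a Bernstein–von Mises (BvM) theorem for branch lengths with $N$ fixed and the topology known. They also observed that credible intervals undercover, and asked whether the discrepancy can be bounded.

Pseudo-likelihood is attractive when $N$ is large, and general theory does not settle that case. In fixed dimension, normal limits and miscalibration of composite likelihood posteriors are well understood [7,8,9]. Bounds in growing dimension [2,3,12] require a localized estimator and contain model-dependent factors. Localization is the main difficulty here, because the variance of the score can exceed the curvature by a factor of order $N^3$. Sample complexity results for ASTRAL [11] concern a different objective, which does not involve branch lengths.

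We prove a finite-sample BvM theorem for the joint posterior of topology and branch lengths. It holds uniformly over trees whose internal branch lengths are bounded away from zero and infinity. The key step is a subtree replacement argument, which shows that the fitting error cannot concentrate in a small clade and so lowers the data requirement from order $N^3$ to order $N^2$. We then construct trees on which, for exponential priors, order $N^2$ is necessary. The same trees determine the worst possible undercoverage.

## 2 Methods and Theoretical Results

### 2.1 Phylogenetic pseudo-likelihood function

A species tree $T=(S,t)$ consists of a rooted binary topology $S$ on $N\ge3$ taxa and internal branch lengths $t\in(0,\infty)^{N-2}$ in coalescent units. For $0<f\le g<\infty$, let $\mathcal T_N(f,g)$ be the set of trees with all internal lengths in $[f,g]$. The data $G$ are $M$ independent rooted gene tree topologies drawn from the MSC on $T_0=(S_0,t_0)$, with one lineage per species. Put
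$$q(b)=\tfrac23\mathrm e^{-b},\qquad p(b)=1-q(b),\qquad h(b)=q(b)/p(b).$$
For a triple with internal length $b$, the three gene tree resolutions have law $P_b=(p(b),q(b)/2,q(b)/2)$, with the concordant one listed first.

Let $P_j^T$ be the law that $T$ assigns to triple $j$, and let $\hat P_j$ be the empirical law. The pseudo-likelihood of [6,10] is proportional to $\mathrm e^{-MK(T)}$, where
$$K(T)=\sum_jK_j(T),\qquad K_j(T)=D_{\rm KL}(\hat P_j\,\|\,P_j^T).$$

Let $a_j\in\{0,1\}^{N-2}$ indicate the edges of $S_0$ that form the internal branch of triple $j$. Write $b_j=a_j^\top t_0$, and let $p_j,q_j,h_j$ be the values of $p,q,h$ at $b_j$. Let $\hat p_j=1-\hat q_j$ be the fraction of gene trees that agree with $S_0$ on $j$. On the topology $S_0$ we write $K(t)$ for $K(T)$. There, $K_j$ depends only on $\beta=a_j^\top t$, and
$$K_j'(\beta)=\frac{\hat q_j-q(\beta)}{p(\beta)},\qquad K_j''(\beta)=\frac{\hat p_j\,q(\beta)}{p(\beta)^2},\qquad |K_j'''|\le5K_j''.\tag{1}$$

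### 2.2 Pseudo-likelihood-based Bayesian inference

Given a proper prior density $\pi(S,t)$, the posterior $\Pi(\cdot\,|\,G)$ has density proportional to $\pi(T)\mathrm e^{-MK(T)}$ over all topologies and lengths. This is the target of the sampler in [10].

Let $\hat t$ minimize $K(t)$. The expected and observed information matrices per gene are
$$H=\sum_jh_ja_ja_j^\top,\qquad \hat H=\nabla^2K(\hat t).$$
We write $\hat S=S_0$ if the infimum of $K$ over branch lengths is strictly smaller for $S_0$ than for every other topology.

### 2.3 Theoretical results

All proofs are in Appendix A. We begin with the topology.

**Theorem 1 (Convergence rate of topology estimation).** *There are absolute constants $C,c>0$ such that, if all internal branches of $T_0$ have length at least $f$, then*
$$\mathbb P(\hat S=S_0)\ge1-C\exp\left(-c\,(1-\mathrm e^{-f})^2M/N^2\right).$$

*Remark 1.* For error probability $\delta$, Theorem 1 of [10] asks for order $N^3(1-\mathrm e^{-f})^{-2}/\delta$ genes. The bound above asks for order $N^2(1-\mathrm e^{-f})^{-2}\log(2/\delta)$. The proof in [10] starts from the premise that $\hat S=S_0$ whenever every triple has the correct most frequent resolution. Triples share branch lengths, and the premise can fail, so a different argument is needed.

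**Proposition 1 (Correct triples are not enough).** *Let $N$ be even, $M\to\infty$ and $M/N\to0$. There are trees with all internal lengths at least $1$ for which, with probability tending to one, every triple has the correct most frequent resolution, yet a wrong topology attains a higher pseudo-likelihood than $S_0$ can.*

For the posterior, we impose the following condition, with fixed constants $a>0$ and $0<r\le f/2$.

- **(A)** On the cube $\|t-t_0\|_\infty\le r$, the function $t\mapsto\pi(S_0,t)$ is twice continuously differentiable and satisfies $\pi\ge N^{-aN}$, $\|\nabla\log\pi\|^2\le aN$ and $\|\nabla^2\log\pi\|_2\le a$.

*Remark 2.* A uniform prior on topologies with independent exponential branch lengths satisfies (A), with the same constants for all $N$ and all $T_0\in\mathcal T_N(f,g)$. For a fixed tree, any prior that is positive and twice continuously differentiable near $T_0$ qualifies. Compact support is not required.

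**Theorem 2 (Uniform Bernstein–von Mises theorem).** *Let $T_0\in\mathcal T_N(f,g)$ and assume (A). There are $C,c>0$, depending only on $f,g,a,r$, such that for all $N\ge3$ and $M\ge1$,*
$$\mathbb E\left\|\Pi(\cdot|G)-\delta_{S_0}\otimes\mathcal N\big(\hat t,(M\hat H)^{-1}\big)\right\|_{TV}\le C\sqrt{\frac{N\log N}{M}}+C\mathrm e^{-cM/N^2},\tag{2}$$
$$\mathbb E\left\|\Pi(\cdot|G)-\delta_{S_0}\otimes\mathcal N\big(\hat t,(MH)^{-1}\big)\right\|_{TV}\le C\,\frac{N\log N}{\sqrt M}.\tag{3}$$
*A distance is counted as $1$ if its normal law is undefined.*

*Remark 3.* Theorem 2 of [10] treats the $\binom N3$ triple lengths as free coordinates. On a tree they are linear functions of $N-2$ branch lengths, and $H$ is the corresponding restriction of the diagonal information matrix in [10]. The two parametrizations coincide for $N=3$. By (1), the expected score vanishes at $t_0$, so the pseudo-true parameter of [10] is the true one.

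Define $\operatorname{err}(T)=\|t-t_0\|_\infty$ if $S=S_0$, and $\operatorname{err}(T)=\infty$ otherwise.

**Corollary 1 (Contraction of the posterior).** *Under the conditions of Theorem 2, for every $z\ge1$,*
$$\mathbb E\,\Pi\big(\operatorname{err}(T)>zN/\sqrt M\,\big|\,G\big)\le C\mathrm e^{-cz^2}+C\sqrt{N\log N/M}+C\mathrm e^{-cM/N^2}.$$

The power of $N$ in (3) and in this contraction rate cannot be reduced.

**Theorem 3 (Lower bounds).** *Fix $f,\vartheta>0$. Suppose the prior gives every topology positive mass and, given the topology, makes the branch lengths independent exponentials of rate $\vartheta$. There are $c,N_0>0$, depending only on $f,\vartheta$, with the following property. For all $N,M\ge N_0$ there is $T_0\in\mathcal T_N(f,f)$ such that, with $\psi=\min\{1,N/\sqrt M\}$ and with probability at least $1/4$,*
$$\inf_{m\in\mathbb R^{N-2}}\left\|\Pi(\cdot|G)-\delta_{S_0}\otimes\mathcal N\big(m,(MH)^{-1}\big)\right\|_{TV}\ge c\psi,\tag{4}$$
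$$\Pi\big(\operatorname{err}(T)\ge c\psi\,\big|\,G\big)\ge1/4.\tag{5}$$

*Remark 4.* Take the uniform topology prior with exponential lengths, and let $M\to\infty$. By Corollary 1 and (5), the posterior is consistent in $\operatorname{err}$, uniformly over $\mathcal T_N(f,g)$, **if and only if $M/N^2\to\infty$**. Its worst-case contraction rate is then exactly $N/\sqrt M$. By (4), the bound (3) is optimal up to the factor $\log N$.

Our last result bounds the undercoverage observed in [10].

**Corollary 2 (Worst-case coverage).** *Fix $\alpha\in(0,1)$ and assume (A) for every $T_0\in\mathcal T_N(f,g)$. Consider the equal-tailed $1-\alpha$ credible interval for the length of an internal edge $e$, given $S_0$. Its coverage has a limit as $M\to\infty$. The infimum of this limit over $T_0$ and $e$ lies between $cN^{-3/2}$ and $CN^{-3/2}$, where $c,C>0$ depend only on $f$ and $\alpha$.*

## 3 Discussion

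The quadratic data requirement is specific to the pseudo-likelihood. On $\mathcal T_N(f,g)$, Hoeffding's inequality shows that the most frequent triple resolutions determine the topology from $O(\log N)$ genes. One triple per edge then estimates all lengths to within $O(\sqrt{\log N/M})$. In the trees of Theorem 3, by contrast, one rare failure to coalesce makes order $N^3$ triples discordant at once, and the pseudo-likelihood counts them as independent observations.

Some gaps remain. We do not know whether the logarithm in (3) is needed, and we do not claim that (2) is sharp. For the topology alone, our results place the worst-case number of genes between orders $N$ and $N^2$. The constants are not optimized for numerical use, and gene tree estimation error is not covered.

## A Supplementary materials

### A.1 Auxiliary results

In this subsection we assume only that all internal lengths of $T_0$ are at least $f$. We identify a node $x$ of $S_0$ with its clade, whose size is $n_x$. Let $u_j$ be the most recent common ancestor (MRCA) of the closest pair in triple $j$. Let $J(x)$ be the set of triples with at least two leaves in $x$, that is, with $u_j$ at or below $x$. The sampling noise is measured by
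$$\nu_j=K_j(T_0),\qquad V(x)=\sum_{j\in J(x)}\nu_j,\qquad W=\max_xV(x)/n_x.$$

**Lemma 1.** *With absolute constants, $\mathbb E\nu_j\le C/M$ and $\mathbb P(W>w)\le C\mathrm e^{-cMw/N^2}$ for all $w>0$.*

*Proof.* Theorem I.3 of [1], for three categories, states that $\mathbb E\,\mathrm e^{\theta\nu_j}\le(1-\theta/M)^{-2}$ for $0\le\theta<M$. Taking $\theta=M/2$ gives the first claim. By Jensen's inequality, which needs no independence, it also gives
$$\mathbb P\Big(\sum_{j\in\mathcal A}\nu_j>v\Big)\le4\mathrm e^{-Mv/(2|\mathcal A|)}$$
for any nonempty set $\mathcal A$ of triples.

Number the leaves so that clades are intervals, and let $m=N2^{-i}\ge2$. A clade with $m/2<n_x\le m$ lies in one of the $2^i$ windows $((k-1)m,(k+1)m]$. At most $5m^2N$ triples have two or more leaves in a given window. Taking $v=wm/2$ yields
$$\mathbb P(W>w)\le\sum_{i\ge0}2^{i+2}\exp\big(-2^iMw/(20N^2)\big).$$
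This proves the claim when $Mw\ge20N^2$. Otherwise the claim is trivial. ∎

For $\Delta\ge-b$, define
$$\Lambda(b,\Delta)=D_{\rm KL}(P_b\|P_{b+\Delta})=\int_b^{b+\Delta}\frac{q(b)-q(v)}{p(v)}\,dv.$$
We have $P_{b+s}=\mathrm e^{-s}P_b+(1-\mathrm e^{-s})(1,0,0)$. Joint convexity of the divergence and the integral formula give, respectively,
$$\Lambda(b+s,\Delta)\le\mathrm e^{-s}\Lambda(b,\Delta)\quad(s\ge0),\qquad\Lambda(b,\Delta)\ge(\Delta-1)q(b).\tag{6}$$

Fix $\epsilon\in(0,1/5]$, and set $\Gamma=1+6/\epsilon$ and $\gamma=\frac49(1-\mathrm e^{-f})^2$. Define a capped loss
$$\lambda_j(T)=\begin{cases}\Lambda(b_j,\Delta\wedge\Gamma)&\text{if $T$ resolves $j$ as $S_0$ does, with length }b_j+\Delta,\\ \gamma&\text{otherwise.}\end{cases}$$
In the first case,
$$\lambda_j(T)\ge\big(\sqrt{q(b_j+\Delta)}-\sqrt{q_j}\big)^2.\tag{7}$$
For $\Delta\le\Gamma$ this follows from the Hellinger bound $D_{\rm KL}(P\|P')\ge\sum_i(\sqrt{P_i}-\sqrt{P'_i})^2$. For $\Delta>\Gamma$, (6) gives $\lambda_j\ge q_j$.

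We also use the Donsker–Varadhan inequality. Writing $PZ$ for the mean of a function $Z$ under $P$, it implies
$$\hat P_jZ\le\nu_j+P_{b_j}(\mathrm e^Z-1).\tag{8}$$
Below, $C_\epsilon$ depends only on $\epsilon$.

**Lemma 2.** *Every tree satisfies $K_j(T)\ge(1-\epsilon)\lambda_j(T)-C_\epsilon\nu_j$. If $-b_j\le\Delta\le\Gamma$, then $K_j(b_j+\Delta)\le(1+\epsilon)\Lambda(b_j,\Delta)+C_\epsilon\nu_j$.*

*Proof.* Let $\Delta\le\Gamma$, $P=P_{b_j}$ and $Z=\log(P/P_{b_j+\Delta})$. Then $Z\le\Gamma$ and $K_j(b_j+\Delta)=\nu_j+\hat P_jZ$. With $\varphi(z)=\mathrm e^z-1-z$, we have $PZ=P\varphi(-Z)=\Lambda(b_j,\Delta)$. For $0<\theta\le1$ and $z\le\Gamma$,
$$\varphi(\pm\theta z)\le\theta^2\varphi(|z|)\le\theta^2\mathrm e^{2\Gamma}\varphi(-z).$$
Applying (8) to $\pm\theta Z$ gives
$$|\hat P_jZ-PZ|\le\nu_j/\theta+\theta\mathrm e^{2\Gamma}\Lambda(b_j,\Delta).$$
The choice $\theta=\epsilon\mathrm e^{-2\Gamma}$ proves both claims for $\Delta\le\Gamma$.

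For $\Delta>\Gamma$, convexity gives $K_j(b_j+\Gamma)\le\nu_j+K_j(b_j+\Delta)$, and the lower bound follows. Finally, if $T$ resolves $j$ wrongly, it gives the true resolution probability at most $1/3$. Pinsker's inequality then yields $K_j(T)+\nu_j\ge(p_j-1/3)^2\ge\gamma$. ∎

**Lemma 3.** *Let $b_j=b+s$ with $b,s>0$, and let $\Delta\ge-b$. If $T$ resolves $j$ correctly with length $\beta\ge b+\Delta$, then, with $\lambda^*=\Lambda(b,\Delta\wedge\Gamma)$,*
$$K_j(\beta)-K_j(b_j+\Delta)\ge(1-\epsilon)\lambda_j(T)-(\mathrm e^{-s}+\epsilon)\lambda^*-C_\epsilon\nu_j.$$

*Proof.* For $\Delta\le\Gamma$, combine Lemma 2 with (6).

Now let $\Delta>\Gamma$. If $\beta\ge b_j$, then $\lambda_j\le\Lambda(b_j,\Gamma)\le\mathrm e^{-s}\lambda^*$. If $\beta<b_j$, the integral formula gives $\lambda_j\le3q(\beta)\le3q(b)$.

By (1), $-3q(v)\le K_j'(v)\le3\hat q_j$. Since $\beta\ge b_j+\Delta-s$,
$$K_j(b_j+\Delta)-K_j(\beta)\le\max\{3s\hat q_j,\,3q(b)\}\le3\nu_j+3q(b).$$
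The last step is (8) with $Z$ equal to $s$ times the indicator of discordance. The left side of the lemma is therefore at least $\lambda_j-\mathrm e^{-s}\lambda^*-6q(b)-3\nu_j$. By (6), $6q(b)\le\epsilon\lambda^*$. ∎

**Lemma 4 (Localization).** *There is an absolute constant $C_1$ such that the following holds. Suppose $\eta\ge0$, $K(T)\le\inf K+\eta$ and $3C_1(W+\eta)<\gamma$, where the infimum is over all trees. Then $T$ has topology $S_0$, and*
$$\max_e\big(\sqrt{q(t_e)}-\sqrt{q(t_{0,e})}\big)^2\le3C_1(W+\eta).\tag{9}$$
*If $\eta=0$, then also, with $C_f$ depending only on $f$,*
$$\sum_j\frac{\big(\sqrt{q(a_j^\top t)}-\sqrt{q_j}\big)^2}{n_{u_j}}\le C_f\sum_j\frac{\nu_j}{n_{u_j}}.\tag{10}$$

*Proof.* Put $I(x)=\sum_{j\in J(x)}\lambda_j(T)$ and $E(x)=\sum_{j:u_j=x}\lambda_j(T)$. If $x$ has children $y,z$, then $I(x)=E(x)+I(y)+I(z)$. Lemma 2 and $K(T)\le K(T_0)+\eta$ give
$$I(\mathrm{root})\le C_\epsilon(V(\mathrm{root})+\eta).\tag{11}$$

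*Step 1: replacing a subtree.* Suppose $T$ splits $x$ and all its ancestors as $S_0$ does. We claim that
$$I(y)\le A\,\frac{n_y}{2n_z}E(x)+C_\epsilon(V(y)+\eta),\qquad A=\frac{\mathrm e^{-f}+\epsilon}{1-\epsilon}.\tag{12}$$
This is trivial if $y$ is a leaf. Otherwise, form $T'$ from $T$ by replacing the subtree on $y$, and the edge above it, by their counterparts in $T_0$. Only triples in $J(y)$ change. Those contained in $x$ have $K_j(T')=\nu_j$, and we apply Lemma 2 to them.

Every other triple in $J(y)$ consists of a pair in $y$ and a leaf $o\notin x$. Let $b_o$ and $b_o+\Delta_o$ be the distances from $x$ to the MRCA of $x$ and $o$, in $T_0$ and in $T$ respectively. Then $b_j=b_o+s$ with $s\ge f$. The triple has length at least $b_o+\Delta_o$ in $T$ and exactly $b_j+\Delta_o$ in $T'$, so Lemma 3 applies.

Since $E(x)=n_yn_z\sum_o\Lambda(b_o,\Delta_o\wedge\Gamma)$, summing over $J(y)$ gives
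$$\eta\ge K(T)-K(T')\ge(1-\epsilon)I(y)-(\mathrm e^{-f}+\epsilon)\binom{n_y}2\frac{E(x)}{n_yn_z}-C_\epsilon V(y).$$
This proves (12).

*Step 2: descending from the root.* Take $\epsilon=1/5$, so that $A\le3/2$. In the setting of Step 1 there are two cases. If $E(x)\ge n_zI(y)/n_y$, then $I(y)/n_y\le I(x)/n_x$. Otherwise (12) gives $I(y)\le\frac34I(y)+C(V(y)+\eta)$. Hence, for a suitable absolute $C_1$, the bound
$$I(x)\le C_1(W+\eta)\,n_x\tag{13}$$
holds at the root by (11), and it passes to both children as long as the splits agree.

Suppose the splits above $x$ agree but the split of $x$ does not. Then $n_x\ge3$, and the split in $T$ divides one child of $x$, say $y$. It separates at least $n_y-1$ pairs in $y$. Each such pair forms a wrongly resolved triple with every leaf of $z$. Since
$$(n_y-1)n_z\ge n_x-2\ge n_x/3,$$
we get $I(x)\ge\gamma n_x/3$, which contradicts (13). By induction, $S=S_0$ and (13) holds at every node.

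For an internal edge $e$ from $y$ to its parent $x$, let $m_e$ count the triples whose internal branch is exactly $e$. Then $m_e\ge(n_y-1)n_z\ge n_x/3$. Now (7) and (13) give (9).

*Step 3: summing over nodes.* Let $\eta=0$ and take $\epsilon=(1-\mathrm e^{-f})/5$, so that $A<1$. Applying (12) to both children gives
$$\frac{I(x)}{n_x}-\frac{I(y)}{n_y}-\frac{I(z)}{n_z}\ge(1-A)\frac{E(x)}{n_x}-C_\epsilon\sum_{v\in\{y,z\}}V(v)\Big(\frac1{n_v}-\frac1{n_x}\Big).$$
Sum over all internal nodes $x$. The left side telescopes to $I(\mathrm{root})/N$. In the last sum, the coefficient of $\nu_j$ telescopes to $1/n_{u_j}-1/N$. Together with (11) and (7), this proves (10). ∎

### A.2 Proofs of Theoretical Guarantees

*Proof of Theorem 1.* On the event $W\le\gamma/(7C_1)$, apply Lemma 4 with $\eta=\gamma/(7C_1)$. Every tree with a wrong topology then has $K>\inf K+\eta$. Lemma 1 bounds the probability of the complementary event. ∎

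*Proof of Proposition 1.* Let $N=2n+2$ and $S_0=((v,v'),(A_1,A_2))$, where $v,v'$ are leaves and $|A_1|=|A_2|=n$. Give the two edges at the root length $1$. Make the other internal edges so long that, with probability tending to one, every gene tree contains $A_1$ and $A_2$ as correctly resolved clades.

On this event, all triples with two leaves in the same $A_i$ are concordant. The remaining triples fall into four classes, with identical counts within each class. By the law of large numbers, all most frequent resolutions are correct with probability tending to one.

Two of the classes have size $n^2$. They consist of one leaf from each $A_i$ together with $v$ or with $v'$. Call their concordance frequencies $\hat p$ and $\hat p'$. Under $S_0$ both classes have the same length. By Pinsker's inequality, their total loss exceeds its minimum over separate lengths by at least $n^2(\hat p-\hat p')^2$.

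One of the topologies $(((A_1,A_2),v),v')$ and $(((A_1,A_2),v'),v)$ attains that minimum with two bounded branch lengths. It pays $O(n)$ on the triples containing both $v$ and $v'$. If its other edges are long, it pays arbitrarily little on the rest. Finally, $\sqrt M(\hat p-\hat p')$ has a nondegenerate normal limit, so $n(\hat p-\hat p')^2\to\infty$ in probability. ∎

*Proof of Theorem 2.* Constants now depend on $f,g,a,r$. We may assume that $M/N^2$ exceeds a large constant, since otherwise both bounds are trivial. For a small constant $w_0>0$, let
$$\mathcal G=\{W\le w_0,\ \min_j\hat p_j\ge1/4\}.$$
Lemma 1 and Hoeffding's inequality give $\mathbb P(\mathcal G^c)\le C\mathrm e^{-cM/N^2}$. We work on $\mathcal G$.

*Step 1: the minimizer and the curvature.* By Lemma 4, every tree with $K\le\inf K+w_0$ has topology $S_0$ and $\|t-t_0\|_\infty\le r/2$. So the global minimum is attained at a point $(S_0,\hat t)$. It is unique by strict convexity, $\nabla K(\hat t)=0$, and by (9),
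$$\|\hat t-t_0\|_\infty^2\le CW.\tag{14}$$

Put $\hat b_j=a_j^\top\hat t$, $\hat h_j=K_j''(\hat b_j)$, $R_j=a_j^\top H^{-1}a_j$ and $\hat R_j=a_j^\top\hat H^{-1}a_j$. Keeping only triples whose internal branch is a single edge shows that $H,\hat H\succeq c\operatorname{diag}(m_e)$. Here $m_e$ is at least half the size of the clade below $e$, and these sizes strictly increase toward the root. If $|a_j|$ denotes the number of edges indicated by $a_j$, it follows that
$$R_j,\hat R_j\le C\min\{\log N,\ |a_j|/n_{u_j}\}.\tag{15}$$
Taking traces gives $\sum_jh_jR_j=\sum_j\hat h_j\hat R_j=N-2$.

*Step 2: the tails.* Write $s_j=a_j^\top(t-\hat t)$ and $\Omega=\{t:\max_j|s_j|\le r/2\}$. This convex set lies in the cube of (A). By (1), $\nabla^2K\succeq c\hat H$ on $\Omega$. On the boundary of $\Omega$, (15) therefore gives
$$K(t)-K(\hat t)\ge c\,(t-\hat t)^\top\hat H(t-\hat t)\ge c\max_js_j^2/\hat R_j\ge c/\log N.$$
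The gap $c/\log N$ also holds outside $\Omega$, by convexity, and on wrong topologies, by Step 1.

Since $|K_j'|\le2$, we have $M(K(t)-K(\hat t))\le r$ on the cube of side $r/(MN^4)$ centered at $\hat t$. This cube has prior mass at least $\mathrm e^{-CN\log M}$. Using $N\le\sqrt M$, the posterior mass outside $\{S_0\}\times\Omega$ is at most
$$\exp(CN\log M-cM/\log N)\le C/M.$$
The law $\mathcal N(\hat t,(M\hat H)^{-1})$ gives $\Omega^c$ mass at most $2N^3\mathrm e^{-cM/\log N}\le C/M$.

*Step 3: comparison on $\Omega$.* We use the log-Sobolev method of [2,3], in the form of [3, Lemma 2.11]. Let $\mu_i\propto\mathrm e^{-U_i}$ be probability densities on a convex set, with $\nabla^2U_1\succeq B\succ0$. Then
$$\|\mu_1-\mu_2\|_{TV}^2\le\tfrac14\,\mathbb E_{\mu_2}\big[\nabla(U_1-U_2)^\top B^{-1}\nabla(U_1-U_2)\big].$$
Let $\mu_1$ and $\mu_2$ be the posterior and the normal law, both conditioned on $\{S_0\}\times\Omega$. By (A) and Step 2, we can take $B=cM\hat H$. By (1),
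$$\nabla(U_1-U_2)=M\sum_j\varrho_ja_j-\nabla\log\pi,\qquad|\varrho_j|\le C\hat h_js_j^2.$$
The Cauchy–Schwarz inequality gives $(\sum_j\varrho_ja_j)^\top\hat H^{-1}(\sum_j\varrho_ja_j)\le\sum_j\varrho_j^2/\hat h_j$. Also, $\mathbb E_{\mu_2}s_j^4\le C\hat R_j^2/M^2$. Hence
$$\|\mu_1-\mu_2\|_{TV}^2\le\frac CM\Big(\sum_j\hat h_j\hat R_j^2+N\Big)\le\frac{CN\log N}M.$$
This proves (2).

*Step 4: replacing $\hat H$ by $H$.* Put
$$v_j=(\hat h_j+h_j)^{1/2}(\hat H+H)^{-1/2}a_j,\qquad\theta_j=\frac{\hat h_j-h_j}{\hat h_j+h_j},\qquad X=\sum_j\theta_jv_jv_j^\top.$$
Then $\sum_jv_jv_j^\top$ is the identity matrix $\mathrm{Id}$. After a linear change of variables, the two normal laws have precision matrices $(\mathrm{Id}\pm X)/2$. Their Hellinger affinity is $\det(\mathrm{Id}-X^2)^{1/4}$, so their squared total variation distance is at most
$$\operatorname{tr}X^2=\sum_{j,k}\theta_j\theta_k(v_j^\top v_k)^2\le\sum_j\theta_j^2\|v_j\|^2\le2\sum_jR_j\Big(\sqrt{\hat h_j}-\sqrt{h_j}\Big)^2.$$
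Let $d_j=(\sqrt{q(\hat b_j)}-\sqrt{q_j})^2$. By (1) and $(\sqrt{\hat p_j}-\sqrt{p_j})^2\le\nu_j$, the right side is at most $C\sum_jR_j(h_j\nu_j+d_j)$. The terms with $\nu_j$ have total expectation at most $CN/M$.

We split the other terms at $\ell=(20/f)\log N$. If $|a_j|>\ell$, then $b_j,\hat b_j\ge f\ell/2$, and (14) gives $d_j\le CN^{-8}W$. These terms total at most $CW$, which has expectation at most $CN^2/M$.

By (15) and (10), the terms with $|a_j|\le\ell$ total at most $C\ell\sum_j\nu_j/n_{u_j}$. Writing $y,z$ for the children of $x$,
$$\sum_j\frac1{n_{u_j}}\le N\sum_x\min\{n_y,n_z\}\le N^2\log_2N,$$
because a leaf lies in a smaller child at most $\log_2N$ times. Thus $\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}X^2]\le CN^2\log^2N/M$. Combining this with (2) and $\mathrm e^{-cM/N^2}\le CN/\sqrt M$ proves (3). ∎

*Proof of Corollary 1.* By (14) and Lemma 1, the probability that $\mathcal G$ holds and $\|\hat t-t_0\|_\infty>zN/(2\sqrt M)$ is at most $C\mathrm e^{-cz^2}$. On $\mathcal G$, each coordinate of the normal law in (2) has variance at most $C/M$. That law therefore gives the set $\|t-\hat t\|_\infty>zN/(2\sqrt M)$ mass at most $2N\mathrm e^{-cz^2N^2}\le C\mathrm e^{-cz^2}$. Now apply (2). ∎

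*Proof of Theorem 3.* We choose a large constant $\kappa$ first, and then $N_0$ large in terms of $\kappa$. Until the last paragraph, all constants, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $f,\vartheta$.

*Step 1: the tree.* Let $k$ be the largest integer such that
$$\rho:=\mathrm e^{-fk}\ge\max\{\kappa/N,\ \kappa^2/\sqrt M\}.$$
Put $s=\lceil\rho N/\kappa\rceil\asymp\rho N/\kappa$ and $\xi=1/(\rho\sqrt M)$. Then $c\psi/\kappa^2\le\xi\le1/\kappa^2$. For large $N_0$, both $\rho$ and $k\rho$ are as small as we wish.

Take a path $x_0,\dots,x_{2k}$ that ascends to the root $x_{2k}$. The children of $x_0$ are clades $A_1,A_2$ of size $\lceil N/4\rceil$. Each $x_i$ with $0<i<2k$ carries a side clade of size $s$. The remaining leaves, at least $N/4$ of them, form the side clade $A_3$ at the root. The shapes within these clades are arbitrary, and every internal edge has length $f$.

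Let $e$ be the edge $x_{k-1}x_k$, and let $\mathcal C$ be the set of triples whose internal branch contains $e$. Such a triple consists of a pair first contained in some $x_i$ with $i<k$, and a third leaf first contained in some $x_{i'}$ with $i'\ge k$. It satisfies $q_j\le\mathrm e^{-f(i'-i)}$. There are at most $N^2$ pairs for $i=0$ and at most $Ns$ for each other $i$. There are at most $N$ third leaves for $i'=2k$ and $s$ for each other $i'$.

Let $\mathcal C_0\subset\mathcal C$ be the triples with $(i,i')=(0,2k)$. Summing geometric series gives
$$Q:=\sum_{\mathcal C}q_j\asymp N^3\rho^2,\qquad\sum_{\mathcal C\setminus\mathcal C_0}q_j\le C(N^2s\rho+Ns^2)\le\frac{CQ}\kappa,\qquad\sum_{\mathcal C}q_j^3\le\frac{CQ}\kappa.\tag{16}$$
We also have $H_{ee}\asymp Q$, $N^3/M\asymp Q\xi^2$ and $m_e\ge Ns^2/2\ge cQ/\kappa^2$.

*Step 2: a large fluctuation.* The sum $\hat Q=\sum_{\mathcal C}\hat q_j$ is the average of $M$ independent copies of a variable $Y\in[0,N^3]$ with mean $Q$.

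The time for any number of lineages to coalesce completely is stochastically bounded by a sum of independent exponentials with rates $\binom i2$, $i\ge2$ [4]. This sum is below $f$ with positive probability. So with probability at least $c$, each of $A_1,A_2,A_3$ is reduced to one lineage by the top of its stem edge. Given this, the three lineages are discordant with probability $\frac23\rho^2$, in which case $Y\ge N^3/64$. Therefore
$$\operatorname{Var}Y\ge cN^6\rho^2-Q^2\ge c'N^6\rho^2.$$

The Berry–Esseen error for $\hat Q$ is at most $CN^3/\sqrt{M\operatorname{Var}Y}\le C\xi$. Hence the first inequality below holds with probability at least $1/2$:
$$|\hat Q-Q|\ge cQ\xi,\qquad K(t_0)\le CN^3/M.\tag{17}$$
The second holds with probability at least $3/4$, by Lemma 1 and Markov's inequality. Both hold with probability at least $1/4$, and we fix such data.

*Step 3: conditioning on the other edges.* The posterior given $S_0$ is $\mu\propto\mathrm e^{-U}$, where $U(t)=MK(t)+\vartheta\sum_{e'}t_{e'}$ is convex and nonnegative. Convexity and integration by parts give
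$$\mathbb E_\mu U-U(t_0)\le\mathbb E_\mu\langle\nabla U(t),t-t_0\rangle\le N-2,$$
since the boundary terms at zero are negative. By (17) and Markov's inequality, $\mu(U\le CN^3)\ge1/2$.

Let $t^\circ$ be $t$ with $t_e$ replaced by the minimizer of $U$ over $t_e\ge0$. It depends only on the other coordinates $t_{-e}$. With $\mu$-probability at least $1/2$, we have $K(t^\circ)\le CN^3/M$. Fix such a $t_{-e}$, and put
$$\beta_j=a_j^\top t^\circ,\qquad\delta_j=\big|\sqrt{q(\beta_j)}-\sqrt{q_j}\big|+\big|\sqrt{\hat q_j}-\sqrt{q_j}\big|.$$
The Hellinger bound yields
$$\sum_j\delta_j^2\le C\big(K(t^\circ)+K(t_0)\big)\le CQ\xi^2.\tag{18}$$
The $m_e$ triples whose internal branch is $e$ show that $|\sqrt{q(t_e^\circ)}-\sqrt{q(f)}|\le C\kappa\xi\le C/\kappa$. Thus $t_e^\circ\ge f/2$, and so $\partial_eK(t^\circ)=-\vartheta/M=O(Q\xi^2)$.

*Step 4: the fluctuation changes the fit and the curvature.* From (1),
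$$K_j'(\beta)=\hat q_j-q(\beta)+(\hat q_j-q(\beta))h(\beta),\qquad K_j'(\beta)+K_j''(\beta)=\hat q_j+\hat p_jh(\beta)^2.$$
Similarly, $h_j=q_j+p_jh_j^2$.

View the last term of each displayed identity as a function of $(\sqrt{\hat q_j},\sqrt{q(\beta)})\in[0,1]\times[0,\sqrt{2/3}]$. Its second derivatives are bounded, and its gradient at $(\sqrt{q_j},\sqrt{q_j})$ is $O(q_j^{3/2})$. At $\beta=\beta_j$, it therefore differs from its value at that point by $O(q_j^{3/2}\delta_j+\delta_j^2)$. By Cauchy–Schwarz, (16) and (18), these errors sum over $\mathcal C$ to $O(Q\xi/\sqrt\kappa)$. Summing the two identities over $\mathcal C$ gives
$$\sum_{\mathcal C}q(\beta_j)-Q=\hat Q-Q+O(Q\xi/\sqrt\kappa),\tag{19}$$
$$\partial_e^2K(t^\circ)-H_{ee}=\hat Q-Q+O(Q\xi/\sqrt\kappa).\tag{20}$$
By (17) and (18), $|\hat Q-Q|\asymp Q\xi$. For large $\kappa$, both left sides therefore have absolute value of order $Q\xi$.

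*Step 5: the total variation bound.* Let $\sigma^{-2}=M\partial_e^2K(t^\circ)$, so that $\sigma\asymp\xi N^{-3/2}$. Let $u(v)$ be the increase in $U$ when $v$ is added to $t_e^\circ$. By (1), for $|v|$ below a small constant,
$$|u(v)-v^2/(2\sigma^2)|\le C|v|^3/\sigma^2,\qquad u(v)\ge v^2/(4\sigma^2).$$
Beyond that range, convexity gives $u(v)\ge c|v|/\sigma^2$. Integrating these bounds yields
$$\big\|\mu(\cdot|t_{-e})-\mathcal N(t_e^\circ,\sigma^2)\big\|_{TV}\le C\sigma.\tag{21}$$

Under $\mathcal N(m,(MH)^{-1})$, the conditional law of $t_e$ is normal with variance $1/(MH_{ee})$. By (20), the ratio of this variance to $\sigma^2$ differs from $1$ by at least $c\xi$. Two such normal laws are at distance at least $c'\xi$, whatever their means. To see this, compare their masses on the interval within one standard deviation of the mean of the narrower law.

Since $\sigma/\xi$ is small, (21) shows that the conditional laws of $t_e$ under $\mu$ and under $\mathcal N(m,(MH)^{-1})$ are at distance at least $c\xi$. This holds for a set of $t_{-e}$ of $\mu$-probability at least $1/2$. The mean distance between conditional laws is at most twice the distance between the joint laws. Applying this first to $t_{-e}$ and then to the topology shows that the left side of (4) is at least $c\xi$.

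*Step 6: the estimation error.* Let $w=\lceil(2/f)\log\kappa\rceil$, which is less than $k-1$ for large $N_0$. Let $D(t)$ be the length of the path from $x_{k-w}$ to $x_{k+w}$. Let $\mathcal C_1\supset\mathcal C_0$ consist of the triples with a pair in $x_{k-w-1}$ and a third leaf outside $x_{k+w}$. Then
$$\sum_{\mathcal C_1}q(a_j^\top t)=\tfrac32F_1(t)F_2(t)\,\mathrm e^{-D(t)}.\tag{22}$$
Here $F_1$ sums, over those pairs, the value of $q$ at the distance from the pair's MRCA to $x_{k-w}$. Likewise, $F_2$ sums, over those third leaves, the value of $q$ at the distance from $x_{k+w}$ to its MRCA with the leaf.

By (18) and the triangle inequality, every set $\mathcal A$ of triples satisfies
$$\Big|\Big(\sum_{\mathcal A}q(\beta_j)\Big)^{1/2}-\Big(\sum_{\mathcal A}q_j\Big)^{1/2}\Big|\le C\sqrt Q\,\xi.\tag{23}$$
The quantity $sF_1$ is such a sum, with the third leaf in the side clade at $x_{k-w}$. So is $s\,n_{x_{k+w-1}}F_2$, over the triples with $u_j=x_{k+w}$. At $t_0$, both sums are at least $csN^2\rho\,\mathrm e^{fw}\ge c\kappa Q$. Hence
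$$F_i(t^\circ)/F_i(t_0)=1+O(\xi/\sqrt\kappa),\qquad i=1,2.$$

By (16) and (23), the sum over $\mathcal C\setminus\mathcal C_1$ changes by $O(Q\xi/\sqrt\kappa)$ between $t_0$ and $t^\circ$. By (19), the left side of (22) must then change by a relative amount of at least $c\xi$. For large $\kappa$, this forces $|D(t^\circ)-D(t_0)|\ge c\xi$. By (21), $|t_e-t_e^\circ|\le\sigma$ has conditional probability at least $1/2$. Therefore
$$\mu\big(|D(t)-D(t_0)|\ge c\xi\big)\ge1/4.\tag{24}$$

Now fix $\kappa$. The length $D$ is a sum over $2w$ edges, $w$ is a constant, and $\xi\ge c\psi/\kappa^2$. Thus Step 5 gives (4), and (24) gives (5). ∎

*Proof of Corollary 2.* Fix $T_0$, and let $\chi_j$ indicate that a given gene tree is discordant on triple $j$. By (1), $\nabla K(t_0)$ is the average of $M$ independent copies of $\sum_ja_j(\chi_j-q_j)/p_j$. Call the covariance of this vector $\Xi$. Each coefficient $(\chi_j-q_j)/p_j$ has variance $h_j$, so Cauchy–Schwarz gives $\Xi\preceq\binom N3H$.

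By (14), a Taylor expansion of the score and the central limit theorem,
$$\sqrt M(\hat t-t_0)\Rightarrow\mathcal N(0,\Sigma),\qquad\Sigma=H^{-1}\Xi H^{-1}.$$
Let $\Phi$ be the standard normal distribution function. By Theorem 2, the limiting coverage is
$$2\Phi\Big(\Phi^{-1}(1-\alpha/2)\sqrt{(H^{-1})_{ee}/\Sigma_{ee}}\Big)-1,$$
read as $1$ if $\Sigma_{ee}=0$. Since $\Sigma\preceq\binom N3H^{-1}$, this is at least $cN^{-3/2}$.

The limit does not depend on the prior. For the upper bound we may therefore use the prior of Theorem 3 with $\vartheta=1$, and we may assume $N\ge N_0$. For $M\ge\kappa^2N^2$, the tree constructed in that proof does not depend on $M$.

For a draw $t$ from $\mu$, the unconditional law of $\sqrt M(t-t_0)$ converges to $\mathcal N(0,\Sigma+H^{-1})$. By (24), $\sqrt M|D(t)-D(t_0)|\ge cN$ with probability at least $1/16$. So one of the $2w$ edges in $D$, call it $e$, satisfies $\Sigma_{ee}+(H^{-1})_{ee}\ge cN^2$. The clade below this edge has at least $N/2$ leaves, so (15) gives $(H^{-1})_{ee}\le C/N$. Its limiting coverage is therefore at most $CN^{-3/2}$. ∎
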